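# Long-Time Predictions of Norm-Preserving Networks: Insights from Gaussian Quadrature

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neural time stepper can be made conservative by projecting each prediction onto a level set of known invariants. This paper asks what such a predictor converges to. For a linear convolutional predictor on a periodic grid and $q$ quadratic invariants, we show that the power spectrum converges to the solution of a linear program, so that generically exactly $q$ plane waves survive. For explicit Euler steps of the advection equation, projected onto the first $q$ Sobolev norms, the behavior depends on the parity of $q$. All higher Sobolev norms decrease at every step if $q$ is even and increase at every step if $q$ is odd. On the infinite grid, the spectrum converges to its own Gauss quadrature rule in the first case and to a Gauss–Radau rule in the second. This holds for every Courant number $\kappa<1$, and the transition takes on the order of $\kappa^{-2q}$ steps as $\kappa\to0$. Two invariants already make the unstable Euler scheme second-order accurate, uniformly in the grid. For even $q$ we also determine the asymptotic shape of the predicted image.

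## 1 Introduction

Next-frame predictors are trained on a few time steps and then iterated for many. Errors that are harmless during training can therefore dominate a long prediction. One remedy comes from geometric integration: after each step, the state is moved along the gradients of some invariants until their values are restored [2, Section IV.4].

Celledoni, Jackaman, Murari, and Owren [1] use this remedy for convolutional networks. They show that a two-channel ReLU network represents any linear finite difference operator exactly. For the advection equation, they follow each Euler step with a Lagrange multiplier correction of the Frobenius norm, and they observe improved stability. They leave open whether enforcing other conservation laws would help.

Our goal is to understand what remains of an image after many projected steps. With the norm alone, a linear projected predictor is the power method, and all the energy moves to the most amplified frequency. With several invariants, the iteration is genuinely nonlinear and the constraints forbid this outcome. We prove that the spectrum still collapses, and we identify the limit. For Sobolev norms it is a classical quadrature rule of the initial spectral measure. The analysis also shows that enforcing one more valid conservation law can reverse the direction in which energy moves between scales.

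Projection is known to spoil long-time behavior in some examples [2, Section IV.4]. Methods preserving several invariants are constructed in [3, 4]. In [3], solvability under a step size restriction that does not degenerate near critical points is proved for one invariant and left open for several. We need such a result for our class of problems, because the gradients of the invariants can become dependent in the limit. These works do not identify long-time limits, and to our knowledge the connection with quadrature is new.

Several of our tools are borrowed. Iterations that multiply a spectral measure by a squared polynomial go back to Akaike [5] and Forsythe [6]; theirs do not conserve moments beyond the mass. On a finite grid, our recursion is a relative of Fisher–Rao flows [7] and entropy-like proximal methods [8], and the proof of Theorem 1 adapts Dikin's argument for affine scaling [9]. We use Jacobi's representation of least squares solutions (see [10]) and the sign-change technique for moment problems [11]. Theorem 4 resembles local limit theorems for convolution powers [12]. There the filter fixes the surviving frequencies, whereas here the image selects them.

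Section 2 defines the predictor and shows that it is well posed. Section 3 treats general filters and invariants on a periodic grid. Section 4 contains the main results, which concern Sobolev norms. Section 5 works out three examples, and Section 6 concludes.

## 2 Projected networks for time sequences

An image is a real element $U\in\ell^2(\Lambda)$, where $\Lambda=(\mathbb Z/p\mathbb Z)^d$ or $\Lambda=\mathbb Z^d$. We normalize the measure on frequencies so that $\|U\|^2=\int|\widehat U|^2\,d\xi$, and we write $c(D)$ for the convolution with symbol $c$.

The uncorrected predictor is a real convolution $G$ with a continuous, nowhere vanishing symbol $g$. The main example is the Euler layer $G=I+hL$, where $L$ is a finite filter. The invariants are
$$E_c(U)=\int c\,|\widehat U|^2\,d\xi,\qquad c\in\mathcal C,$$
where $\mathcal C$ is a $q$-dimensional space of continuous, real, even functions containing the constants. We fix a basis $c_1,\dots,c_q$. Since $\nabla E_c(U)=2c(D)U$, the projected step is
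$$\widetilde U=GU^m,\qquad U^{m+1}=\widetilde U+\sum_{j=1}^q\lambda_jc_j(D)\widetilde U=\varphi_m(D)\widetilde U. \tag{1}$$
Here $\varphi_m\in\mathcal C$ is chosen so that $E_c(U^{m+1})=E_c(U^m)$ for all $c\in\mathcal C$. We take the branch $\varphi_m\ge0$, as is done in [1] for $q=1$.

The network in [1] also projects the vector field onto the tangent space of the level set. If $L$ is skew-adjoint, this has no effect, since $\dot U=LU$ conserves every $E_c$. In that case (1) with $q=1$ is exactly a layer of that network. For other filters, we study the correction (1) alone.

**Problem:** Determine the behavior of $U^m$ as $m\to\infty$, at a fixed step size.

### 2.1 The recursion for the power spectrum

Set
$$\nu_m=|\widehat U^m|^2\,d\xi,\qquad w=1/|g|,\qquad t_m=\varphi_m/w.$$
Then (1) gives
$$\nu_{m+1}=t_m^2\,\nu_m,\qquad \int c\,(t_m^2-1)\,d\nu_m=0\quad\text{for all }c\in\mathcal C. \tag{2}$$
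If $w$ and the elements of $\mathcal C$ are continuous functions of a variable $x=x(\xi)$ in a compact metric space $X$, then (2) also holds for the image measures on $X$. We use the same notation for these.

### 2.2 Solvability of the projection step

For $y\in X^q$, let $\Delta(y)=\det(c_i(y_j))$. If $\Delta(y)\ne0$, let $\mathcal I_yw\in\mathcal C$ be the interpolant of $w$ at $y_1,\dots,y_q$. We call $(\mathcal C,w)$ *admissible* if there is an $\eta<1$ such that
$$|w-\mathcal I_yw|\le\eta\,w\ \text{ on }X\quad\text{whenever }\Delta(y)\neq0 .$$
We call a finite positive measure $\nu$ *nondegenerate* if no nonzero $c\in\mathcal C$ vanishes on its support.

**Lemma 1.** *Let $(\mathcal C,w)$ be admissible and $\nu$ nondegenerate. There is exactly one nonnegative $\varphi=\varphi_\nu\in\mathcal C$ such that $t=\varphi/w$ satisfies $\int c(t^2-1)\,d\nu=0$ for all $c\in\mathcal C$. It is the orthogonal projection of $w$ onto $\mathcal C$ in $L^2\big((1+t)w^{-1}\nu\big)$. Moreover, $|t-1|\le\eta$ on $X$, and*
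$$\int w\,d\nu-\int w\,t^2\,d\nu=\int w\,(1-t)^2(1+t)\,d\nu. \tag{3}$$

*Proof.* The functional $\varphi\mapsto\int\big(|\varphi|^3/(3w^2)-\varphi\big)\,d\nu$ is strictly convex and coercive on $\mathcal C$. Its unique critical point is characterized by
$$\int c\,(t|t|-1)\,d\nu=0\quad\text{for all }c\in\mathcal C.$$
Any nonnegative solution of our equations is a critical point, which proves uniqueness.

For existence, write $t|t|-1=(t-1)r(t)$, where $r(t)=1+t$ for $t\ge0$ and $r(t)=(1+t^2)/(1-t)$ for $t<0$. Since $r>0$, the critical point is the orthogonal projection of $w$ onto $\mathcal C$ in $L^2(\mu)$, where $\mu=r(t)w^{-1}\nu$.

Let $\Delta_j$ be $\Delta$ with $c_j$ replaced by $w$. By Cramer's rule and the integral form of the Cauchy–Binet formula, the $j$th coefficient of this projection is $\int\Delta\Delta_j\,d\mu^{\otimes q}/\int\Delta^2\,d\mu^{\otimes q}$. The $j$th coefficient of $\mathcal I_yw$ is $\Delta_j(y)/\Delta(y)$. Hence
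$$\varphi=\frac{\int\Delta(y)^2\,\mathcal I_yw\;d\mu^{\otimes q}(y)}{\int\Delta(y)^2\,d\mu^{\otimes q}(y)}$$
is an average of interpolants. Thus $|t-1|\le\eta$, so $t>0$ and $\varphi$ is a solution.

Finally, taking $c=\varphi$ shows that the left side of (3) equals $\int(w-\varphi)(1-t^2)\,d\nu$, which is the right side. ∎

Since $t_m>0$, all the $\nu_m$ have the same support. The iteration is therefore defined for all $m$ if $\nu_0$ is nondegenerate. Summing (3) gives
$$\int(1-t_m)^2\,d\nu_m\longrightarrow0. \tag{4}$$

**Lemma 2.** *The pair $(\mathcal C,w)$ is admissible in the following two cases.*

1. *$X$ is finite, $G=I+hL$, and $h\|L\|$ is below a threshold in $(0,1)$ that depends only on $\mathcal C$.*
2. *$X=[0,\kappa^2]$ with $\kappa<1$, $\mathcal C$ consists of the polynomials of degree less than $q$, and $w(x)=(1+x)^{-1/2}$. Here one can take $\eta=\kappa^{2q}$.*

*Proof.* In the first case there are finitely many operators $\mathcal I_y$, each reproduces constants, and $w\to1$ as $h\|L\|\to0$.

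In the second case, use
$$w(x)=\frac1\pi\int_1^\infty\frac{ds}{(s+x)\sqrt{s-1}} .$$
The interpolation error of $x\mapsto(s+x)^{-1}$ is $(s+x)^{-1}\prod_{j=1}^q\frac{y_j-x}{s+y_j}$. For $s\ge1$ the product has modulus at most $\kappa^{2q}$. Integration in $s$ proves the claim. ∎

## 3 Long-time limits on a periodic grid

Let $\Lambda$ be periodic and let $X$ be the finite set of values of $x(\xi)$. For instance, $X$ can be the set of frequencies modulo $\xi\sim-\xi$. The spectra remain in the compact polytope
$$\mathcal P=\Big\{\nu\ge0:\ \int c\,d\nu=\int c\,d\nu_0\ \text{ for all }c\in\mathcal C\Big\}.$$
By (3), the linear functional $\int w\,d\nu$ does not increase along the iteration. We now show that it tends to its minimum.

**Theorem 1.** *Let $(\mathcal C,w)$ be admissible.*

1. *For every $U^0$ outside a null set that does not depend on $w$, the spectra $\nu_m$ converge at a geometric rate to a minimizer $\nu_\infty$ of $\int w\,d\nu$ over $\mathcal P$.*
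2. *Let $X$ be the set of frequencies modulo sign, and fix such a $U^0$. Let $G=I+hL$ be as in Lemma 2(1), where $L$ ranges over centered filters of a fixed size, at least $3$ in each direction. For almost every such filter, $\nu_\infty$ has exactly $q$ atoms.*

*Proof.* For each $Y\subset X$ on which some nonzero element of $\mathcal C$ vanishes, choose one such element $c_Y$. The map $U^0\mapsto\int c_Y\,d\nu_0$ is a nonzero quadratic form. For almost every $U^0$, these finitely many forms are nonzero and $\nu_0$ charges every point of $X$. Every $\nu\in\mathcal P$ is then nondegenerate. The map $\nu\mapsto\varphi_\nu$ is bounded on $\mathcal P$ and has a closed graph by uniqueness, so it is continuous.

By (4), $\nu_{m+1}-\nu_m\to0$. The set $\Omega$ of limit points of $(\nu_m)$ is therefore connected. For $\nu\in\Omega$, (4) also gives $\varphi_\nu=w$ on $\operatorname{supp}\nu$. By nondegeneracy, $\varphi_\nu$ is determined by this support, so it takes finitely many values on $\Omega$. It is therefore constant on $\Omega$, and $\varphi_m$ converges to some $\varphi_*\in\mathcal C$.

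If $\varphi_*(x)>w(x)$ at some point, the mass at $x$ would be unbounded. Thus $\varphi_*\le w$. Let $Z=\{\varphi_*=w\}$. Then $\nu_m(X\setminus Z)$ decays geometrically.

For any $\nu\in\mathcal P$, Lemma 1 shows that $\varphi_\nu-\varphi_*$ is a weighted orthogonal projection of $w-\varphi_*$, which vanishes on $Z$. The corresponding Gram matrices are uniformly invertible, by compactness of $\mathcal P$. Consequently,
$$\|\varphi_\nu-\varphi_*\|_\infty\le C\,\nu(X\setminus Z). \tag{5}$$
Hence $t_m\to1$ geometrically on $Z$, and $\nu_m$ converges geometrically to a measure $\nu_\infty$ with support $Z$. It is a minimizer, because every $\nu\in\mathcal P$ satisfies
$$\int w\,d\nu\ge\int\varphi_*\,d\nu=\int\varphi_*\,d\nu_\infty=\int w\,d\nu_\infty .$$

For the second part, let $\nu\ne\nu'$ be vertices of $\mathcal P$. The function $L\mapsto\int|1+h\widehat L|^{-1}d(\nu-\nu')$ is real analytic on the ball $h\|L\|<1$. The symbols $\cos\xi_i$ and $\cos(\xi_i+\xi_j)$, $i<j$, separate the points of $X$, so some real linear combination $\ell$ of them is injective on $X$. The functions $s\mapsto(1+s\ell(x))^{-1}$, $x\in X$, are linearly independent. Our analytic function is therefore not identically zero, and its zero set is null.

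Thus, for almost every $L$, the minimizer is unique and is a vertex. A vertex has at most $q$ atoms, and a nondegenerate measure has at least $q$. ∎

The collapse persists for nonlinear networks that are close to the linear one.

**Corollary 1.** *In the setting of Theorem 1(1), let $Z=\operatorname{supp}\nu_\infty$. Replace $GU$ in (1) by $GU+N(U)$, where $N$ is any map with $\|N(U)\|\le\varepsilon$ whenever $\|U\|=\|U^0\|$. There are constants $C$ and $\vartheta<1$ such that, for all sufficiently small $\varepsilon$, the new iteration is well defined and*
$$e_m:=\nu_m(X\setminus Z)^{1/2}\le C(\vartheta^m+\varepsilon)\qquad\text{for all }m .$$

*Proof.* At $N=0$, the Jacobian of the equations for $\varphi$ is the matrix $2\int c_ic_j\varphi_\nu w^{-2}\,d\nu$, which is uniformly positive definite on $\mathcal P$. The implicit function theorem gives a positive solution $\varphi_\nu+O(\varepsilon)$. It is the only nonnegative one, by the convexity argument of Lemma 1.

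By (5), there are $\delta>0$ and $\vartheta<1$ such that, for small $\varepsilon$, the bound $e_m\le\delta$ implies $e_{m+1}\le\vartheta e_m+C\varepsilon\le\delta$. The unperturbed orbit has $e_{m_0}\le\delta/2$ for some $m_0$. By continuity, the perturbed orbit has $e_{m_0}\le\delta$ for small $\varepsilon$. Iterating the inequality proves the claim. ∎

## 4 Stability and limits for Sobolev norms

From now on, $L\ne0$ is a real skew-adjoint finite filter, such as a centered discretization of advection with constant velocity. We preserve
$$\|U\|,\ \|LU\|,\ \dots,\ \|L^{q-1}U\|,$$
which we call Sobolev norms. The Courant number is $\kappa=h\|L\|$.

Let $x(\xi)$ be the symbol of $A=-h^2L^2$, and take $X=[0,b]$ with $b=\kappa^2$. Then $\mathcal C$ is the space of polynomials of degree less than $q$, and
$$\int x^s\,d\nu_m=h^{2s}\|L^sU^m\|^2 .$$
We assume throughout that $\operatorname{supp}\nu_0$ has more than $q$ points. To cover other integrators as well, we work under the following hypothesis.

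**(H)** The function $w$ is smooth on $[0,b]$, the pair $(\mathcal C,w)$ is admissible, and $\sigma w^{(q)}>0$ on $(0,b)$ for some $\sigma\in\{1,-1\}$.

For the Euler layer, $w=(1+x)^{-1/2}$. By Lemma 2, (H) then holds for every $\kappa<1$, with
$$\sigma=(-1)^q .$$

Under (H), the Hermite–Genocchi formula shows that every divided difference $w[z_0,\dots,z_q]$ has the strict sign $\sigma$, unless all the $z_j$ equal the same endpoint. In particular, for $\varphi\in\mathcal C$, the function $w-\varphi$ has at most $q$ zeros, where interior zeros are counted with multiplicity and endpoints once.

### 4.1 The parity of the number of invariants

**Theorem 2.** *Assume (H). For every integer $s\ge q$, the sequence $\sigma\|L^sU^m\|$ is strictly decreasing. In particular, for the Euler layer with $\kappa<1$, all higher Sobolev norms decrease if $q$ is even and increase if $q$ is odd.*

*Proof.* The function $1-t_m^2$ has the sign of $w-\varphi_m$. Suppose that it changes sign fewer than $q$ times. Then some $c\in\mathcal C$ satisfies $c(1-t_m^2)>0$ away from the zeros of $w-\varphi_m$. There are at most $q$ such zeros and $\operatorname{supp}\nu_m$ has more points, which contradicts (2).

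Hence $\varphi_m=\mathcal I_yw$ for distinct $y_1,\dots,y_q\in(0,b)$. With $\Pi_y(x)=\prod_j(x-y_j)$, we have
$$w-\varphi_m=w[y_1,\dots,y_q,x]\,\Pi_y(x). \tag{6}$$
Let $F(x)=x^s$. By (2) and (6),
$$
\begin{aligned}
\int F\,d(\nu_m-\nu_{m+1})&=\int(F-\mathcal I_yF)(1-t_m^2)\,d\nu_m\\
&=\int F[y_1,\dots,y_q,x]\;w[y_1,\dots,y_q,x]\;\Pi_y^2\,\frac{1+t_m}{w}\,d\nu_m .
\end{aligned}
$$
The first divided difference is positive, the second has sign $\sigma$, and $\Pi_y$ does not vanish on all of $\operatorname{supp}\nu_m$. ∎

This monotonicity gives an error bound with no exponential factor and no dependence on the grid.

**Corollary 2.** *For the Euler layer with $\kappa<1$, and for $q=2$ or $q\ge4$,*
$$\|U^m-e^{mhL}U^0\|\le\tfrac43\,(mh)\,h^2\,\|L^3U^0\|\qquad\text{for all }m\ge0 .$$

*Proof.* We have $2^{-1/2}\le w\le1$ and $0<t_m<2$. The projection property in Lemma 1 gives, for every $c\in\mathcal C$,
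$$\frac1{\sqrt2}\int(1-t_m)^2\,d\nu_m\le\int(w-\varphi_m)^2\,\frac{1+t_m}{w}\,d\nu_m\le3\sqrt2\int(w-c)^2\,d\nu_m .$$
Take $c=1-x/2$, for which $0\le w-c\le\frac38x^2\le\frac38x^{3/2}$.

Write the symbol of $hL$ as $iv$, so that $v^2=x$. One step multiplies $\widehat U^m$ by $t_me^{i\arctan v}$, and $|v-\arctan v|\le|v|^3/3$. Therefore
$$\|U^{m+1}-e^{hL}U^m\|\le\Big(\frac{3\sqrt6}{8}+\frac13\Big)h^3\|L^3U^m\|\le\frac43\,h^3\|L^3U^m\| .$$
The norm $\|L^3U^m\|$ decreases for $q=2$ by Theorem 2, and it is conserved for $q\ge4$. Since $e^{hL}$ is unitary, summing the local errors proves the bound. ∎

**Remark.** No such bound holds for $q=1$. On periodic grids with fixed $\kappa$, let $U^0$ be a constant image of norm one plus a mode of norm $h^3$ with $x=b$. Then $\|L^3U^0\|=\kappa^3$. The ratio of the two components grows by the factor $(1+\kappa^2)^{m/2}$, so the error at time $mh=1$ does not tend to zero with $h$.

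### 4.2 Convergence to a quadrature rule

We now assume $\operatorname{supp}\nu_0=[0,b]$. This holds for every nonzero finitely supported image on $\mathbb Z^d$. Indeed, $\widehat U^0\ne0$ almost everywhere, and the continuous function $x(\xi)$ maps the torus onto $[0,b]$, because $x(0)=0$. We identify a quadrature rule with the atomic measure given by its nodes and weights.

**Theorem 3.** *Assume (H) and $\operatorname{supp}\nu_0=[0,b]$. Then $\nu_m$ converges weakly to the following quadrature rule for $\nu_0$, which has $n$ interior nodes.*

| $q$ | $\sigma$ | Limit | Endpoint nodes |
|---|---|---|---|
| $2n$ | $+1$ | Gauss | none |
| $2n+1$ | $-1$ | Gauss–Radau | $b$ |
| $2n+1$ | $+1$ | Gauss–Radau | $0$ |
| $2n+2$ | $-1$ | Gauss–Lobatto | $0$ and $b$ |

*The Euler layer with $\kappa<1$ gives the first two rows.*

*Proof.* Every moment of $\nu_m$ is bounded, and it is either constant or monotone by Theorem 2. Thus $\nu_m$ converges weakly to a measure $\nu_\infty$ that agrees with $\nu_0$ on $\mathcal C$.

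To locate its support, define
$$\psi_m=\frac1m\sum_{k<m}\log t_k,\qquad\bar t_m=\frac1m\sum_{k<m}t_k,\qquad\text{so that}\quad\nu_m=e^{2m\psi_m}\nu_0. \tag{7}$$
The $\varphi_k$ are bounded in the finite-dimensional space $\mathcal C$, and $t_k\ge1-\eta$. Hence $t_k$, $\bar t_m$, and $\psi_m$ are bounded in $C^3[0,b]$. Take any subsequence along which $\psi_m\to\psi$ and $\bar t_m\to\bar t=\bar\varphi/w$ in $C^2$, where $\bar\varphi\in\mathcal C$.

The total mass is constant and $\nu_0$ has full support, so (7) forces $\psi\le0$. Let $z\in\operatorname{supp}\nu_\infty$. The mass of any neighborhood of $z$ stays bounded away from zero, so $\psi(z)=0$. If $z$ is an interior point, then also $\psi'(z)=0$.

The same lower bound on the mass, together with (4) and the equicontinuity of the $t_k$, gives $t_k(z)\to1$. Since $\psi_m'(z)$ is the average of the numbers $t_k'(z)/t_k(z)$, we obtain
$$\bar t(z)=1,\qquad\bar t\,'(z)=\psi'(z).$$
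Thus $w-\bar\varphi$ vanishes on $\operatorname{supp}\nu_\infty$, and it vanishes to second order at the interior points of this support.

It follows that the support is finite. Let $x_1,\dots,x_n$ be its interior points, and let $e_0,e_b\in\{0,1\}$ indicate whether it contains $0$ and $b$. Counting zeros gives $2n+e_0+e_b\le q$. Consider the nonnegative polynomial
$$\Pi(x)=x^{e_0}(b-x)^{e_b}\prod_{i=1}^n(x-x_i)^2 .$$
It satisfies $\int\Pi\,d\nu_\infty=0<\int\Pi\,d\nu_0$, so it does not belong to $\mathcal C$. Hence $2n+e_0+e_b=q$, and
$$(-1)^{e_b}\int x^q\,d(\nu_0-\nu_\infty)=\int\Pi\,d\nu_0>0 .$$
Theorem 2 now gives $(-1)^{e_b}=\sigma$. The parity of $q$ then determines $e_0$, as in the table.

Finally, $\nu_0$ and $\nu_\infty$ agree on polynomials of degree less than $2n+e_0+e_b$. Therefore $\prod_i(x-x_i)$ is orthogonal to all polynomials of degree less than $n$ with respect to $x^{e_0}(b-x)^{e_b}\nu_0$. This defines the nodes of the stated rule, and exactness determines its weights. ∎

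The polynomial $\Pi$ also gives a classical fact [11]: $\nu_\infty$ is the unique minimizer of $\sigma\int x^q\,d\nu$ among positive measures on $[0,b]$ that agree with $\nu_0$ on $\mathcal C$. We use it to find the time scale of the collapse.

**Corollary 3.** *Fix $q$, $L$, and $U^0$ as in Theorem 3, and use the Euler layer. Let $\rho_m$ be the image of $\nu_m$ under $x\mapsto x/b$, so that $\rho_0$ does not depend on $h$. Let $h\to0$ with $m=m(h)$.*

1. *If $m\kappa^{2q}\to0$, then $\rho_m\to\rho_0$ in total variation.*
2. *If $m\kappa^{2q}\to\infty$, then $\rho_m$ converges weakly to the rule for $\rho_0$ given by Theorem 3.*

*Proof.* The first statement follows from $|t_k-1|\le\kappa^{2q}$.

For the second, put $u=x/b$ and $\gamma=w^{(q)}(0)/q!$, which has sign $\sigma$. By (6), uniformly in $k$ and $u$,
$$\log t_k=-\kappa^{2q}\big(\gamma P_k(u)+O(\kappa^2)\big),$$
where $P_k$ is monic of degree $q$ with all zeros in $[0,1]$. Along a subsequence, the averages $m^{-1}\sum_{k<m}P_k$ converge to a monic polynomial $P$, and $\rho_m$ converges weakly to a measure $\rho$. Then
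$$\rho_m=\exp\big(-2m\kappa^{2q}(\gamma P+o(1))\big)\,\rho_0 .$$
As in the proof of Theorem 3, we get $\gamma P\ge0$ on $[0,1]$ and $P=0$ on $\operatorname{supp}\rho$. Thus $\rho$ minimizes $\sigma\int u^q\,d\rho$ under the moment constraints, which identifies it. ∎

**Remark.** On a periodic grid, Theorem 1 applies with $X$ the spectrum of $A$. For almost every image, the limiting support $Z$ has exactly $q$ points, by nondegeneracy and the zero count. The inequality $\varphi_*\le w$ becomes $\sigma\prod_{z\in Z}(x-z)\ge0$ on $X$. For the Euler layer, $Z$ therefore consists of $\lfloor q/2\rfloor$ pairs of consecutive eigenvalues, together with the largest eigenvalue if $q$ is odd. These are the extremal configurations of the discrete moment problem [13].

### 4.3 The shape of the predicted image

In the Gauss case we can describe $U^m$ itself. Write $\nu_\infty=\sum_{i=1}^n\omega_i\delta_{x_i}$, and let $\varphi_*\in\mathcal C$ match $w$ and $w'$ at the nodes. By (H) and the Hermite remainder formula, $w-\varphi_*>0$ away from the nodes, and
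$$\beta_i:=\frac{(w-\varphi_*)''(x_i)}{w(x_i)}>0 .$$
Let $Q$ be the unitary convolution with symbol $g/|g|$.

**Theorem 4.** *In Theorem 3, let $q=2n$ and $\sigma=1$. Suppose that near each node, $\nu_0$ has a continuous positive density $f$. Define*
$$R_m(x)=\sum_{i=1}^n\frac{\omega_i}{f(x_i)}\sqrt{\frac{m\beta_i}{\pi}}\;e^{-m\beta_i(x-x_i)^2}.$$
*Then $\varphi_m\to\varphi_*$, and*
$$\big\|U^m-Q^mR_m(A)^{1/2}U^0\big\|\longrightarrow0 .$$

*Proof.* We first show that the spectrum forms Gaussian peaks, and then determine their centers and widths.

*Peaks.* For every subsequential limit in the proof of Theorem 3, $w-\bar\varphi$ has double zeros at the nodes, so $\bar\varphi=\varphi_*$. Concavity of the logarithm gives $\psi\le\log(\varphi_*/w)$, with equality at the nodes. Thus $\psi<0$ elsewhere, $\psi'(x_i)=0$, and $\psi''(x_i)\le-\beta_i$.

This holds for all subsequential limits, and $(\psi_m)$ is bounded in $C^3$. Hence there are small disjoint intervals $B_i$ around the nodes and constants $a,C>0$ such that, for large $m$,
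$$-C\le\psi_m''\le-a\ \text{ on each }B_i,\qquad\psi_m\le-a\ \text{ outside }\textstyle\bigcup_iB_i .$$
The mass outside these intervals is exponentially small, and $\nu_m(B_i)\to\omega_i$. On $B_i$, the function $\psi_m$ has a unique maximum point $z_{i,m}$, and $z_{i,m}\to x_i$. Put $\beta_{i,m}=-\psi_m''(z_{i,m})\in[a,C]$.

In the variable $u=\sqrt m\,(x-z_{i,m})$, the density of $\nu_m$ on $B_i$ is proportional to
$$f(x)\,e^{2m(\psi_m(x)-\psi_m(z_{i,m}))}.$$
This equals $f(x_i)e^{-\beta_{i,m}u^2}+o(1)$ for fixed $u$, and it is bounded by a multiple of $e^{-au^2}$. By dominated convergence, $\nu_m|_{B_i}$ is within $o(1)$ in total variation of $\omega_i$ times the normal law with mean $z_{i,m}$ and variance $1/(2m\beta_{i,m})$. For the same reason,
$$
\begin{gathered}
\int_{B_i}(x-z_{i,m})\,d\nu_m=o(m^{-1/2}),\qquad\int_{B_i}(x-z_{i,m})^2\,d\nu_m\asymp m^{-1},\\
\int_{B_i}|x-z_{i,m}|^3\,d\nu_m=O(m^{-3/2}).
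\end{gathered}\tag{8}
$$

*Centers.* Choose $H_i\in\mathcal C$ with $H_i(x_j)=0$ and $H_i'(x_j)=\delta_{ij}$ for all $j$. Conservation gives $\int H_i\,d\nu_m=\int H_i\,d\nu_\infty=0$. Let $d_m=\max_j|z_{j,m}-x_j|$, which tends to zero. Expanding $H_i$ at each node and using (8), we find
$$(\omega_i+o(1))(z_{i,m}-x_i)=o(m^{-1/2})+O(d_m^2).$$
Hence $d_m=o(m^{-1/2})$, and (8) remains true with $x_i$ in place of $z_{i,m}$. It follows that $\int_{B_j}H_i\,d\nu_m=O(1/m)$ for $j\ne i$. The same bound holds for $j=i$, because the total integral is zero.

*Widths.* Let $\tau_m=t_m^2-1$. On $B_j$ we have, uniformly in $m$,
$$H_i\tau_m=\tau_m(x_j)H_i+\delta_{ij}\,\tau_m'(x_i)(x-x_i)^2+O(|x-x_j|^3).$$
We know that $\tau_m(x_j)\to0$, and (2) gives $\int H_i\tau_m\,d\nu_m=0$. Therefore
$$\tau_m'(x_i)\int_{B_i}(x-x_i)^2\,d\nu_m=o(1/m),$$
so $\tau_m'(x_i)\to0$. The values and first derivatives of $\varphi_m$ at the nodes thus converge to those of $w$. Hence $\varphi_m\to\varphi_*$. Consequently $\psi_m\to\log(\varphi_*/w)$ in $C^2$, and $\beta_{i,m}\to\beta_i$.

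We have shown that $\nu_m$ is within $o(1)$ in total variation of the Gaussian mixture with weights $\omega_i$, means $x_i$, and variances $1/(2m\beta_i)$. By continuity of $f$, the same is true of $R_m\nu_0$. Since $U^m=Q^me^{m\psi_m(A)}U^0$,
$$\big\|U^m-Q^mR_m(A)^{1/2}U^0\big\|^2=\int\big(e^{m\psi_m}-R_m^{1/2}\big)^2d\nu_0\le\int\big|e^{2m\psi_m}-R_m\big|\,d\nu_0\to0.\qquad∎$$

## 5 Examples

### 5.1 Linear advection of a single pixel

On $\mathbb Z$, let $(LU)_j=(U_{j+1}-U_{j-1})/(2\delta x)$ and $\kappa=h/\delta x<1$. We use the Euler layer, start from a single pixel of value one, and preserve $q=2n$ norms. Then $x=\kappa^2\sin^2\xi$, and $\nu_0$ is the arcsine law on $[0,\kappa^2]$. Its Gauss rule is the Gauss–Chebyshev rule. The surviving frequencies are therefore $\pm\xi_l$, all with equal energy, where
$$\xi_l=\frac{(2l-1)\pi}{2q},\qquad l=1,\dots,q .$$

The symbol of $Q$ is $e^{i\theta}$ with $\theta(\xi)=\arctan(\kappa\sin\xi)$. The peaks in Theorem 4 have width of order $m^{-1/2}$, so on each of them $m\theta$ can be replaced by its quadratic Taylor polynomial. Up to an error $o(1)$ in $\ell^2$, the pixel thus splits into exactly $q$ real chirped Gaussian wave packets. Each has energy $1/q$ and width of order $\sqrt m$, and their centers are
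$$j=-m\,\frac{\kappa\cos\xi_l}{1+\kappa^2\sin^2\xi_l},\qquad l=1,\dots,q.$$
The exact flow of $\dot U=LU$, in contrast, keeps the spectrum flat at all times.

### 5.2 Runge–Kutta layers

Let $G$ be a step of a consistent explicit Runge–Kutta method. Then $w=S^{-1/2}$ for a nonconstant polynomial $S$ with $S(0)=1$. The function $w$ is analytic near zero and is not a polynomial, so $w^{(q)}$ has a strict sign on $(0,b)$ for small $b$. The interpolation errors are $O(b^q)$. Thus (H) holds for all sufficiently small Courant numbers.

For the classical fourth-order method,
$$S=1-\frac{x^3}{72}+\frac{x^4}{576},\qquad w=1+\frac{x^3}{144}-\frac{x^4}{1152}+O(x^6).$$
Hence $\sigma=1$ for $q\le3$ and $\sigma=-1$ for $q=4$. Without projection, this method amplifies no frequency at small Courant numbers. With four invariants, all higher Sobolev norms increase, and a positive share of the energy ends at $x=b$.

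### 5.3 Schrödinger equation

The Schrödinger equation is suggested in [1] as a further application of norm preservation. Consider $i\dot U=KU$ on $\mathbb Z^d$, where $K\ge0$ is minus the discrete Laplacian. We use Euler steps and preserve both the mass $\|U\|^2$ and the energy $\langle U,KU\rangle$.

The recursion (2) also holds for complex images. Here $x$ is the symbol of $hK$, $q=2$, and $w=(1+x^2)^{-1/2}$. If $b=h\|K\|\le2^{-1/2}$, then $-1\le w''<0$ on $(0,b)$. The interpolation errors are at most $1/4$, while $w\ge\sqrt{2/3}$, so (H) holds with $\sigma=-1$.

By Theorem 3, the spectrum of any nonzero finitely supported initial state converges to the two-point Lobatto rule. The mass separates into a part at frequency zero and a checkerboard part, and the latter carries all the energy.

## 6 Conclusion and further work

Projection onto quadratic invariants turns the amplitude errors of a linear predictor into a descent method for a moment problem. For Euler steps of the advection equation, preserving $q$ Sobolev norms delays the collapse of the spectrum to about $\kappa^{-2q}$ steps, but does not prevent it. The parity of $q$ decides whether the higher norms decay or grow. In particular, adding $\|LU\|$ to the norm preserved in [1] replaces a power iteration by a stable second-order method.

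Our results concern linear predictors and, on a periodic grid, small nonlinear perturbations of them. They do not cover strongly nonlinear networks or invariants that are not quadratic. A natural next case is an integrable equation such as Korteweg–de Vries, where one can ask whether projected schemes select finite-gap solutions in the way that they select Gauss rules here.
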